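\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xo}{x_{\mathtt{OPT}}}

\begin{document}

\title{Sharp Oracle Complexity Bounds for Strongly Convex Optimization\\ with Subgradients Bounded by the Objective Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subgradient methods for a $\mu$-strongly convex function $f$ can be analyzed without Lipschitz continuity if $\|g\|^2\le L_0^2+L_1(f(x)-\min f)$ for all $x$ and all $g\in\partial f(x)$. We determine how fast first-order methods can converge under this condition. We treat unconstrained, high-dimensional problems with exact oracles, $L_1\ge 8\mu$, and a minimizer within distance $R$ of the starting point. When $L_0=0$, the smallest distance to the minimizer that a deterministic method can guarantee after $T$ oracle calls is exactly $R\cos^T\big(\pi\sqrt{\mu/(2L_1)}\big)$. Randomization does not improve this bound as the dimension grows, and Shor's normalized subgradient method attains it at every iteration. Hence acceleration is impossible, and the exponent in the linear rate of Grimmer and Li can be improved by a factor tending to $\pi^2/2$ as $L_1/\mu\to\infty$, but no more. When $L_0>0$, we find the number of calls needed to reach distance $\epsilon$ up to a factor $1+o(1)$ as $R/\epsilon\to\infty$, uniformly in the other parameters. The proofs use a sharp bound on the angle between a subgradient and the direction to the minimizer, and a hard function that makes this bound tight $T$ times in succession when $L_0=0$.
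\end{abstract}

\section{Introduction}

The classical complexity theory for nonsmooth strongly convex minimization~\cite{NY} assumes bounded subgradients. On an unbounded domain, no strongly convex function has them. One remedy is to let the subgradients grow with the objective gap~\cite{Grimmer2019}. Grimmer and Li~\cite{GL} built a primal-dual theory for subgradient methods on this model, covering nonsmooth functions, smooth functions, and their sums in one analysis. We ask how far those guarantees can be improved by any first-order method.

We study the problem
\begin{equation}\label{eq:problem}
 p_\star=\min_{x\in\R^d} f(x),
\end{equation}
where $f\colon\R^d\to\R$ is $\mu$-strongly convex, its minimizer $\xo$ has Euclidean norm $\|\xo\|\le R$, and
\begin{equation}\label{eq:growth}
 \|g\|^2\le L_0^2+L_1\big(f(x)-p_\star\big)\qquad\text{for all }x\in\R^d,\ g\in\partial f(x).
\end{equation}
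The theory of~\cite{GL} bounds the sum of a primal gap, a dual gap, and $\frac{\mu}{2}\|x_T-\xo\|^2$. Its rate is eventually $O(L_0^2/(\mu T))$ when $L_0>0$, and is proportional to $(1-\mu/L_1)^T$ when $L_0=0$. The order of the first rate is known to be optimal. The second leaves more room. Every $(L_1/2)$-smooth convex function with a minimizer satisfies~\eqref{eq:growth} with $L_0=0$, and on such functions momentum replaces $\mu/L_1$ by its square root. We describe this case first, since it has an exact answer.

\medskip
\noindent{\bf The Linearly Convergent Setting: An Exact Minimax Rate.}\\
Suppose $L_0=0$, and let $q=\sqrt{L_1/(2\mu)}$. Applying strong convexity and~\eqref{eq:growth} at a single point $x$ gives
\begin{equation}\label{eq:pointwise}
 \langle g,x-\xo\rangle\ \ge\ f(x)-p_\star+\frac{\mu}{2}\|x-\xo\|^2\ \ge\ \frac1q\,\|g\|\,\|x-\xo\|.
\end{equation}
This leads to a contraction factor of $1-2\mu/L_1$ for the squared distance. However, \eqref{eq:growth} also constrains $f$ at points that the method never visits. By following the minimizer of $f$ on a ray that rotates about $x$, we prove
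\begin{equation}\label{eq:introangle}
 \langle g,x-\xo\rangle\ \ge\ \sin\Big(\frac{\pi}{2q}\Big)\,\|g\|\,\|x-\xo\|.
\end{equation}
Shor~\cite{Shor} and Goffin~\cite{Goffin} showed how to turn such an angle bound into linear convergence, using normalized steps with geometrically decreasing lengths.

Their method keeps no past subgradients, and it ignores function values and subgradient norms. Our main result is that none of this information helps in the worst case. For $L_1\ge8\mu$ and $d\ge 2T+2$,
\begin{equation}\label{eq:exact}
 \inf_{\substack{\text{deterministic methods}\\ \text{with $T$ oracle calls}}}\ \ \sup_{\text{instances}}\ \|x_T-\xo\|\ =\ R\cos^T\Big(\pi\sqrt{\frac{\mu}{2L_1}}\Big).
\end{equation}
The difficulty in the lower bound is that one function must make~\eqref{eq:introangle} tight at $T$ different scales while satisfying~\eqref{eq:growth} everywhere with no loss in $L_1$. The usual nonsmooth hard instances have a kink at their minimizer, which~\eqref{eq:growth} forbids when $L_0=0$. We replace the kink by the support function of an arc of a hypocycloid, and show that this planar function can be nested inside itself any number of times.

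\subsection{Our Contributions}
\begin{itemize}
\item {\bf Lower Bounds for All First-Order Methods.} For every $L_0\ge0$ and $L_1>2\mu$, Theorem~\ref{thm:lower} bounds the error of every deterministic or randomized method from below in high dimension. It rules out a $\sqrt{L_1/\mu}$ dependence under~\eqref{eq:growth}. The hard instances satisfy the assumptions of~\cite{GL}, so the bound also applies to that paper's stochastic, composite, and constrained problem class.

\item {\bf A Sharp Angle Inequality and a Matching Method.} Lemma~\ref{lem:angle} extends~\eqref{eq:introangle} to all $L_0\ge 0$. For $L_1\ge8\mu$, Theorem~\ref{thm:upper} uses it to bound the distance and a computable primal-dual gap for a normalized subgradient method. The method needs $\mu,L_0,L_1,R$ and exact subgradients, but not the horizon $T$.

\item {\bf Exact and Asymptotically Exact Complexity.} For $L_1\ge8\mu$, the two distance bounds coincide when $L_0=0$, giving~\eqref{eq:exact}. For general $L_0$, Corollary~\ref{cor:complexity} shows that the optimal number of calls to reach distance $\epsilon$ is
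\[
 (1+o(1))\left(\frac{L_0^2}{\mu^2\epsilon^2}+\frac{\log(R/\epsilon)}{\log\sec\big(\pi\sqrt{\mu/(2L_1)}\big)}\right)\qquad\text{as }R/\epsilon\to\infty .
\]
\end{itemize}

\noindent{\bf Outline.} Section~\ref{sec:prelim} defines the oracle model and the method, reviews earlier work, and lists our assumptions. Section~\ref{sec:results} states and proves the upper and lower bounds. Appendix~\ref{app:random} extends the lower bound to randomized methods.

\section{Preliminaries and Algorithm Definitions}\label{sec:prelim}

Throughout, $\mu,R>0$, $L_0\ge0$, and $L_1>2\mu$. We write
\[
 q=\sqrt{\frac{L_1}{2\mu}}>1,\qquad \theta=\frac{\pi}{2q}\in\Big(0,\frac\pi2\Big),\qquad \ell=\frac{L_0}{\mu}.
\]
The condition $L_1\ge8\mu$ is the same as $\theta\le\pi/4$. For $r>0$, define the angles
\begin{equation}\label{eq:angles}
 \gamma(r)=\frac1q\arctan\frac{qr}{\ell},\qquad \hat\gamma(r)=\min\Big\{\theta,\ \arctan\frac r\ell\Big\},
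\end{equation}
where $\arctan(c/0)=\pi/2$ for $c>0$. Our upper and lower bounds are, respectively, the sequences
\begin{equation}\label{eq:radii}
 r_0=R,\quad r_{k+1}=r_k\cos\gamma(r_k),\qquad\qquad \hat r_0=R,\quad \hat r_{k+1}=\hat r_k\cos\hat\gamma(\hat r_k).
\end{equation}
Both are positive and decrease to zero. When $L_0=0$, both angles equal $\theta$, so $r_k=\hat r_k=R\cos^k\theta$.

\medskip
\noindent{\bf General First-Order Methods.} An \emph{instance} is a function $f$ together with an oracle $x\mapsto(f(x),g(x))$, where $g(x)\in\partial f(x)$. A \emph{$T$-step method} queries points $x_0,\dots,x_{T-1}$ and outputs a point $x_T$. Each of these points may be any function of the earlier answers and of $\mu,L_0,L_1,R,T,d$. A randomized method may also use a random seed, and its rules are assumed measurable. We make no span assumption, and queries may lie anywhere in $\R^d$.

\medskip
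\noindent{\bf A Normalized Subgradient Method.} Starting from $x_0=0$ and writing $g_k=g(x_k)$, our upper bounds use the iteration
\begin{equation}\label{eq:method}
 x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{h_k}{\|g_k\|},\qquad h_k=r_k\sin\gamma(r_k).
\end{equation}
If $g_k=0$, then $x_k=\xo$ and the method stays there. The step lengths $h_k$ decrease, and $h_k^2=r_k^2-r_{k+1}^2$.

\subsection{Related Work}

\noindent{\bf Non-Lipschitz Subgradient Bounds.} Bounds of the form~\eqref{eq:growth} were used for subgradient methods by Grimmer~\cite{Grimmer2019} and by Grimmer and Li~\cite{GL}. The latter work verifies such a bound for the sum of a Lipschitz and a smooth convex function. For these sums, accelerated methods have a square-root dependence on the condition number~\cite{GhadimiLan}. Our lower bound shows that this acceleration needs more structure than~\eqref{eq:growth} provides.

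\medskip
\noindent{\bf Relaxations of Smoothness.} With $L_0=0$, condition~\eqref{eq:growth} is the upper Polyak--\L{}ojasiewicz inequality. It is one of the conditions for which Guille-Escuret et al.~\cite{GE21} derived linear rates for gradient descent. Two earlier optimality results are closest to ours. Guille-Escuret et al.~\cite{GE22} proved that gradient descent is exactly optimal under a restricted secant inequality and an upper error bound. Their class includes nonconvex functions, and its complexity is quadratic in the condition number. Goujaud, Taylor, and Dieuleveut~\cite{GTD} found the optimal $O(1/T)$ rate for convex functions with a quadratic upper bound, which rules out acceleration on that class. Neither lower bound applies to the strongly convex class studied here.

\medskip
\noindent{\bf Exact Oracle Complexity.} Exact minimax rates are known for Lipschitz convex minimization~\cite{DroriTeboulle}, whose optimal methods were recently characterized by Zoll and Grimmer~\cite{ZG}. For smooth strongly convex minimization, Drori and Taylor~\cite{DT,TD} determined the exact minimax distance to the minimizer, which is also our error measure. Drori~\cite{Drori26} treats function values. Zhu, Zhang, and Xia~\cite{ZZX} give sharp constants for the projected subgradient method on strongly convex problems with bounded subgradients. We know of no earlier exact rate under~\eqref{eq:growth}.

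\medskip
\noindent{\bf Techniques We Borrow.} When $L_0=0$, iteration~\eqref{eq:method} and the step from an angle bound to a linear rate are due to Shor~\cite{Shor} and Goffin~\cite{Goffin}. Minimizing an averaged affine model over a ball is a standard source of dual bounds~\cite{Nesterov,GW}. Resisting oracles go back to Nemirovski and Yudin~\cite{NY}. Our treatment of randomized methods follows the random rotation argument of~\cite{WS,CDHS}, and handles distant queries by taking a maximum with a radial function, as in~\cite{DG}. The new ingredients are the angle inequality and the hard function.

\subsection{Assumptions for our Complexity Theory}

\noindent{\bf Assumption A.} The function $f\colon\R^d\to\R$ is $\mu$-strongly convex.

\noindent{\bf Assumption B.} Its minimizer satisfies $\|\xo\|\le R$.

\noindent{\bf Assumption C.} The bound~\eqref{eq:growth} holds.

\medskip
Strong convexity gives $\|g\|^2\ge2\mu(f(x)-p_\star)$, so no such function exists when $L_1<2\mu$. Grimmer and Li require their version of Assumption C only at the iterates, and in expectation. Requiring it at every point makes our lower bound stronger. Our upper bound relies on this global form.

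\section{Matching Upper and Lower Complexity Bounds}\label{sec:results}

We begin with the inequality that determines the optimal rate.

\begin{lemma}\label{lem:angle}
Under Assumptions A and C, every $x\ne\xo$ and $g\in\partial f(x)$ satisfy
\[
 \frac{\langle g,x-\xo\rangle}{\|g\|\,\|x-\xo\|}\ \ge\ \sin\left(\frac1q\arctan\frac{\sqrt{L_1(f(x)-p_\star)}}{L_0}\right)\ \ge\ \sin\gamma\big(\|x-\xo\|\big).
\]
\end{lemma}
\begin{proof}
Let $\delta=f(x)-p_\star>0$. The second inequality follows from $\delta\ge\frac\mu2\|x-\xo\|^2$. By convexity, the ratio on the left is positive, so it equals $\sin\phi$ for some $\phi\in(0,\pi/2]$. If $\phi=\pi/2$, there is nothing to prove. Otherwise there is a unit vector $e\perp g$ such that the unit vectors
\[
 u(\beta)=e\cos\beta-\frac{g}{\|g\|}\sin\beta
\]
have $u(\phi)=(\xo-x)/\|\xo-x\|$. For $\beta\in[0,\phi]$, let $t(\beta)$ minimize $f(x+tu(\beta))$ over $t\ge0$, and set
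\[
 y(\beta)=x+t(\beta)u(\beta),\qquad D(\beta)=f(x)-f(y(\beta))\in[0,\delta].
\]
Then $D(0)=0$ because $u(0)\perp g$, and $D(\phi)=\delta$. Strong convexity along the ray gives $\frac\mu2t(\beta)^2\le D(\beta)$. In particular, $t(\beta)$ is bounded. Since $f$ is Lipschitz on bounded sets, $D$ is Lipschitz.

Let $\beta\in(0,\phi)$ be a point where $D$ is differentiable. Using the step $t(\beta)$ on the ray with angle $\beta-\tau$ shows that
\[
 D(\beta)-D(\beta-\tau)\le f\big(x+t(\beta)u(\beta-\tau)\big)-f(y(\beta)).
\]
Divide by $\tau$ and let $\tau\downarrow0$. The right side tends to the directional derivative of $f$ at $y(\beta)$ along $-t(\beta)u'(\beta)$, a vector of length $t(\beta)$. Assumption C at $y(\beta)$ therefore gives
\[
 D'(\beta)\le\sqrt{\frac{2D(\beta)}{\mu}}\,\sqrt{L_0^2+L_1(\delta-D(\beta))}=W(D(\beta)),
\]
where $W(v)=2q\sqrt{v(S-v)}$ and $S=\delta+L_0^2/L_1$. For every $\eta>0$, it follows that
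\[
 \phi\ \ge\ \int_0^\phi\frac{D'(\beta)}{\eta+W(D(\beta))}\,d\beta\ =\ \int_0^\delta\frac{dv}{\eta+W(v)}.
\]
As $\eta\downarrow0$, the last integral increases to $\frac1q\arcsin\sqrt{\delta/S}=\frac1q\arctan(\sqrt{L_1\delta}/L_0)$.
\end{proof}

\subsection{Statement of the Complexity Bounds}

Our upper bound controls the distance to the minimizer and also a primal-dual gap. To define the gap, suppose $2r_T^2\le R^2$ and $g_0,\dots,g_{T-1}$ are nonzero. Let $s<T$ be the largest index with $r_s^2\ge2r_T^2$, and let $A=\sum_{k=s}^{T-1}\alpha_k$. Define
\begin{align*}
 \mathtt{primal\mbox{-}gap}_T&=\frac1A\sum_{k=s}^{T-1}\alpha_kf(x_k)-p_\star,\\
 \mathtt{dual\mbox{-}gap}_T&=p_\star-\min_{\|y-x_s\|\le r_s}\ \frac1A\sum_{k=s}^{T-1}\alpha_k\big(f(x_k)+\langle g_k,y-x_k\rangle\big).
\end{align*}
Their sum can be computed in closed form without knowing $p_\star$.

\begin{theorem}\label{thm:upper}
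Let $L_1\ge8\mu$. Under Assumptions A--C, the method~\eqref{eq:method} has $\|x_T-\xo\|\le r_T$ for every $T\ge0$. Whenever the two gaps are defined, they are nonnegative and
\[
 \mathtt{primal\mbox{-}gap}_T+\mathtt{dual\mbox{-}gap}_T\le51\,\mu r_T^2 .
\]
\end{theorem}

Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $L_1>2\mu$ and $T\ge0$.
\begin{itemize}
\item[(a)] If $d\ge2T+2$, then for every deterministic $T$-step method there is an instance satisfying Assumptions A--C on which
\[
 \|x_T-\xo\|\ge\hat r_T,\qquad\text{and hence}\qquad f(x_T)-p_\star\ge\frac\mu2\hat r_T^2 .
\]
This holds even if the method is given $p_\star$.
\item[(b)] Let $\eta\in(0,1)$. For all sufficiently large $d$ and every randomized $T$-step method, there is an instance satisfying Assumptions A--C on which $\|x_T-\xo\|\ge(1-\eta)\hat r_T$ with probability at least $1-\eta$.
\end{itemize}
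\end{theorem}

Let $N(\epsilon)$ be the least $T$ such that, in every dimension, some deterministic $T$-step method guarantees $\|x_T-\xo\|\le\epsilon$ under Assumptions A--C.

\begin{corollary}\label{cor:complexity}
Let $L_1\ge8\mu$. If $L_0=0$, then~\eqref{eq:exact} holds for all $T\ge0$ and $d\ge2T+2$. For any $L_0\ge0$ and $0<\epsilon<R$,
\begin{equation}\label{eq:additive}
 -\frac{3q\ell}{\epsilon}\ \le\ N(\epsilon)-\left(\frac{\ell^2}{\epsilon^2}-\frac{\ell^2}{R^2}+\frac{\log(R/\epsilon)}{\log\sec\theta}\right)\ \le\ 1+\frac{6q\ell}{\epsilon}.
\end{equation}
Consequently, for $R/\epsilon\ge2$ and with an absolute implied constant,
\begin{equation}\label{eq:relative}
 N(\epsilon)=\left(1+O\Big(\frac{1}{\sqrt{\log(R/\epsilon)}}\Big)\right)\left(\frac{L_0^2}{\mu^2\epsilon^2}+\frac{\log(R/\epsilon)}{\log\sec\theta}\right).
\end{equation}
\end{corollary}

\begin{remark}
When $L_0=0$ and $L_1\ge 8\mu$, the optimal contraction factor for the squared distance is
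\[
 \cos^2\theta=1-\frac{\pi^2}{2}\frac{\mu}{L_1}+O\Big(\frac{\mu^2}{L_1^2}\Big).
\]
On ill-conditioned problems, the linear rate of~\cite{GL} is thus a factor of about $\pi^2/2\approx4.93$ from optimal in iteration count. The table compares contraction factors. Its last row is the optimal asymptotic factor on the smaller class of $(L_1/2)$-smooth functions~\cite{DT,TD}.
\begin{center}
\begin{tabular}{|l|c|cccc|}
\hline
 & $L_1/\mu$ & $8$ & $18$ & $50$ & $200$\\ \hline
Grimmer and Li~\cite{GL} & $1-\mu/L_1$ & $0.8750$ & $0.9444$ & $0.9800$ & $0.9950$\\
Pointwise bound~\eqref{eq:pointwise} & $1-2\mu/L_1$ & $0.7500$ & $0.8889$ & $0.9600$ & $0.9900$\\
Optimal under~\eqref{eq:growth} & $\cos^2\theta$ & $0.5000$ & $0.7500$ & $0.9045$ & $0.9755$\\
Optimal under smoothness & $(1-1/q)^2$ & $0.2500$ & $0.4444$ & $0.6400$ & $0.8100$\\ \hline
\end{tabular}
\end{center}
\end{remark}

\begin{remark}
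The theorems also determine the objective gap up to constants when $L_1\ge 8\mu$. If $L_0=0$ and $\cos^{2T}\theta\le1/2$, the minimax objective gap lies between $\frac12$ and $51$ times $\mu R^2\cos^{2T}\theta$. For general $L_0$, the proof of Corollary~\ref{cor:complexity} estimates the time each sequence in~\eqref{eq:radii} takes to reach a given level. It follows that an objective gap or primal-dual gap of $\varepsilon$ costs
\[
 \Theta\left(\frac{L_0^2}{\mu\varepsilon}+\frac{L_1}{\mu}\log\frac{\mu R^2}{\varepsilon}\right)
\]
oracle calls, once $\mu R^2/\varepsilon$ exceeds an absolute constant.
\end{remark}

\begin{remark}
Our dual bound uses the radius $r_s$, whereas the certificates of~\cite{GL} use only $\mu$. When $L_0=0$, a certificate of their kind has the same linear rate. Indeed, $\|g_T\|^2\le L_1\langle g_T,x_T-\xo\rangle$ gives $\|g_T\|\le L_1r_T$. So the quadratic lower bound at $x_T$ certifies a gap of $\|g_T\|^2/(2\mu)\le L_1^2r_T^2/(2\mu)$.
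\end{remark}

\begin{remark}
The exact formula~\eqref{eq:exact} is for the distance, with $L_0=0$ and $L_1\ge8\mu$. We do not determine the exact finite-$T$ value for the objective gap or for $L_0>0$. For $2\mu<L_1<8\mu$, we prove the lower bound but no matching upper bound.
\end{remark}

\subsection{Proof of the Upper Bound}

We prove Theorem~\ref{thm:upper}, starting with the distance bound. It holds at $k=0$ by Assumption B. Suppose $\rho=\|x_k-\xo\|\le r_k$, and write $\gamma_k=\gamma(r_k)$. If $g_k=0$, then $x_{k+1}=\xo$, so assume $g_k\ne0$. The function $\sin\gamma(\cdot)$ is concave and nonnegative on $(0,\infty)$. Hence $\sin\gamma(\rho)\ge(\rho/r_k)\sin\gamma_k$ when $\rho>0$. Lemma~\ref{lem:angle} then gives
\[
 \Big\langle \frac{g_k}{\|g_k\|},x_k-\xo\Big\rangle\ge\frac{\rho^2}{r_k}\sin\gamma_k,
\]
and this inequality is trivial when $\rho=0$. Since $h_k=r_k\sin\gamma_k$ and $\gamma_k\le\theta\le\pi/4$,
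\[
 \|x_{k+1}-\xo\|^2\le\rho^2(1-2\sin^2\gamma_k)+r_k^2\sin^2\gamma_k\le r_k^2\cos^2\gamma_k=r_{k+1}^2 .
\]

Next we bound the gaps. The primal gap is clearly nonnegative. The dual gap is nonnegative because $\xo$ lies in the ball that defines it. Let $\Gamma$ be their sum. Summing the identity
\[
 2\alpha_k\langle g_k,x_k-y\rangle=\|x_k-y\|^2-\|x_{k+1}-y\|^2+h_k^2
\]
over $s\le k<T$ gives $2A\Gamma\le r_s^2+\sum_kh_k^2$. By the choice of $s$, we have $\sum_kh_k^2=r_s^2-r_T^2\ge r_s^2/2$. Therefore
\[
 \Gamma\ \le\ \frac{3}{2A}\sum_{k=s}^{T-1}h_k^2\ \le\ \frac{3h_s}{2}\cdot\frac1A\sum_{k=s}^{T-1}\alpha_k\|g_k\|\ \le\ \frac{3h_s}{2}\sqrt{L_0^2+L_1\Gamma}.
\]
The last step uses Assumption C, Jensen's inequality, and $\mathtt{primal\mbox{-}gap}_T\le\Gamma$. Solving this quadratic inequality yields $\Gamma\le\frac32h_sL_0+\frac94L_1h_s^2$.

From~\eqref{eq:angles}, $\ell\gamma_s\le r_s$ and $\gamma_s\le\theta$. So $h_sL_0\le\mu r_s^2$ and $L_1h_s^2\le\frac{\pi^2}{2}\mu r_s^2$. Finally, $r_s^2\le2r_{s+1}^2<4r_T^2$. Together these give $\Gamma\le(6+\frac92\pi^2)\mu r_T^2\le51\mu r_T^2$. \qed

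\subsection{Proof of the Lower Bound}

Dividing $f$ by $\mu$, we may assume $\mu=1$. Assumption C then reads $\|g\|^2\le\ell^2+2q^2(f(x)-p_\star)$. We write $x^{(j)}$ for the $j$th coordinate of $x$, and $x^{(>j)}$ for the vector of its later coordinates.

Our hard functions are a quadratic plus a support function. Given a compact set $Z\subset\R^n$ and a point $p\in Z$ with $r=\|p\|>0$, define
\[
 \psi(x)=\min_{z\in Z}\langle z,x\rangle,\qquad f_Z(x)=\frac12\|x\|^2-\psi(x)+\frac{r^2}{2},\qquad \omega(x)=\frac{\max\{\psi(x),0\}}{r\|x\|},
\]
with $\omega(0)=0$. Since $\psi(x)\le\langle p,x\rangle$, we have $\omega(x)\in[0,1]$. A point $z\in Z$ is \emph{active} at $x$ if $\langle z,x\rangle=\psi(x)$. We call $(Z,p)$ \emph{admissible} if the following hold.
\begin{itemize}
\item[(H1)] $\psi(p)=r^2$.
\item[(H2)] If $z$ is active at $x$, then $\|z\|^2\le r^2+\ell^2+(q^2-1)r^2\big(1-\omega(x)^2\big)$.
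\item[(H3)] There is a constant $C\ge0$ such that, for all $j$ and $x$ with $x^{(j)}\le-C\|x^{(>j)}\|$, some $z$ active at $x$ has $z^{(>j)}=0$.
\end{itemize}
Property (H3) lets an oracle reveal one coordinate per query. The other two properties place $f_Z$ in our problem class.

\begin{lemma}\label{lem:class}
If $(Z,p)$ is admissible, then $f_Z$ is $1$-strongly convex, attains its minimum value $0$ at $p$, and satisfies $\|g\|^2\le\ell^2+2q^2f_Z(x)$ for all $x$ and $g\in\partial f_Z(x)$.
\end{lemma}
\begin{proof}
Strong convexity holds because $\psi$ is concave. Since $p\in Z$, we have $f_Z(x)\ge\frac12\|x-p\|^2$, and (H1) gives $f_Z(p)=0$. Also,
\[
 2f_Z(x)\ge\|x\|^2-2r\omega(x)\|x\|+r^2\ge r^2\big(1-\omega(x)^2\big).
\]
So for $z$ active at $x$, property (H2) gives
\[
 \|x-z\|^2=2f_Z(x)-r^2+\|z\|^2\le2f_Z(x)+\ell^2+2(q^2-1)f_Z(x).
\]
The claim follows because $\partial f_Z(x)$ is the convex hull of these vectors $x-z$.
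\end{proof}

The next lemma is the core of the construction. It adds one coordinate without changing $\ell$ or $q$.

\begin{lemma}\label{lem:extend}
Let $r>0$ and $\sigma=\hat\gamma(r)$. Suppose $(Z_+,p_+)$ is admissible in $\R^n$ and $r_+=\|p_+\|$ equals $r\cos\sigma$. Then there is an admissible pair $(Z,p)$ in $\R^{n+1}$ with $p=(r\sin\sigma,\,p_+)$.
\end{lemma}
\begin{proof}
Below we choose a compact set $K\subset\R\times[0,\cos\sigma]$ that contains $(\sin\sigma,\cos\sigma)$ and a point $(a_0,0)$. Given $K$, let
\[
 Z=\Big\{\Big(ra,\ \frac{b}{\cos\sigma}\,z_+\Big)\ :\ (a,b)\in K,\ z_+\in Z_+\Big\}.
\]
Then $Z$ is compact, $p\in Z$, and $\|p\|=r$.

Let $\psi_+$ and $\omega_+$ be the functions associated with $(Z_+,p_+)$. Fix $x=(t,y)\in\R\times\R^n$ and set $u=\psi_+(y)/r_+$. We abbreviate $\omega=\omega(x)$ and $\omega_+=\omega_+(y)$, so that $\max\{u,0\}=\omega_+\|y\|$. Since $b\ge0$ on $K$,
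\begin{equation}\label{eq:nested}
 \psi(x)=r\min_{(a,b)\in K}(at+bu).
\end{equation}
Every active $z$ comes from a minimizer $(a,b)$ in~\eqref{eq:nested} and, unless $b=0$, from a point $z_+$ active at $y$. Property (H2) for $Z_+$ thus gives
\begin{equation}\label{eq:znorm}
 \|z\|^2\le r^2(a^2+b^2)+\frac{b^2}{\cos^2\sigma}\,\ell^2+(q^2-1)r^2b^2(1-\omega_+^2).
\end{equation}
Three observations apply to any such $K$.
\begin{itemize}
\item[(i)] At $x=p$ we have $(t,u)=r(\sin\sigma,\cos\sigma)$. So (H1) holds if $(\sin\sigma,\cos\sigma)$ is a minimizer in~\eqref{eq:nested} at this point.
\item[(ii)] If $(\sin\sigma,\cos\sigma)$ is a minimizer at $x$, then Cauchy--Schwarz gives $\omega^2\le\sin^2\sigma+\omega_+^2\cos^2\sigma$. Equivalently, $(1-\omega_+^2)\cos^2\sigma\le1-\omega^2$. By~\eqref{eq:znorm}, the active points coming from this minimizer satisfy (H2).
\item[(iii)] For $j\ge2$, property (H3) follows from (H3) for $Z_+$ at $y$ with index $j-1$. Also, $|u|$ is at most a constant times $\|y\|$. So for $j=1$, it suffices that $(a_0,0)$ is a minimizer whenever $t\le-|u|\tan\sigma$.
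\end{itemize}

\noindent\emph{Case 1: $\sigma=\arctan(r/\ell)<\theta$.} Take $K=\{(1/\sin\sigma,0),\,(\sin\sigma,\cos\sigma)\}$. The first point is a minimizer exactly when $t\le u\tan\sigma$, and the two points tie when $t=u\tan\sigma$. By (i) and (iii), this proves (H1) and (H3). The first point gives $\|z\|^2=r^2/\sin^2\sigma=r^2+\ell^2$. Together with (ii), this proves (H2).

\medskip
\noindent\emph{Case 2: $\sigma=\theta$.} Take $K$ to be the hypocycloid arc $\{(a(\beta),b(\beta)):0\le\beta\le\theta\}$, where
\begin{align*}
 a(\beta)&=\sin(q\beta)\sin\beta+q\cos(q\beta)\cos\beta,\\
 b(\beta)&=\sin(q\beta)\cos\beta-q\cos(q\beta)\sin\beta.
\end{align*}
Since $q\theta=\pi/2$, the arc runs from $(q,0)$ to $(\sin\theta,\cos\theta)$. Direct calculation gives
\begin{gather*}
 a^2+b^2=1+(q^2-1)\cos^2(q\beta),\qquad a\sin\beta+b\cos\beta=\sin(q\beta),\\
 (a',b')=(q^2-1)\sin(q\beta)\,(-\cos\beta,\ \sin\beta).
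\end{gather*}
Thus $b$ increases from $0$ to $\cos\theta$, as required. From its definition, $b\le\sin(q\beta)\cos\beta$. The objective in~\eqref{eq:nested} has derivative
\begin{equation}\label{eq:derivative}
 \frac{d}{d\beta}\big(a(\beta)t+b(\beta)u\big)=(q^2-1)\sin(q\beta)\,(u\sin\beta-t\cos\beta).
\end{equation}
When $(t,u)=r(\sin\theta,\cos\theta)$, this is nonpositive on $[0,\theta]$, which proves (H1) by (i). When $t\le-|u|\tan\theta$, it is nonnegative on $[0,\theta]$, which proves (H3) by (iii).

It remains to prove (H2) for a minimizer $\beta\in[0,\theta)$, since (ii) covers $\beta=\theta$. By~\eqref{eq:znorm}, the formula for $a^2+b^2$, and $b\le\cos\theta$, it suffices to show
\begin{equation}\label{eq:key}
 b^2(1-\omega_+^2)\le\sin^2(q\beta)-\omega^2 .
\end{equation}
Suppose $\beta=0$ is a minimizer. Then $t\le0$, since otherwise~\eqref{eq:derivative} is negative at all small positive angles. Hence $\psi(x)=rqt\le0$ and $\omega=0$, and both sides of~\eqref{eq:key} vanish.

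Suppose instead that $0<\beta<\theta$. Then~\eqref{eq:derivative} vanishes, so $t=u\tan\beta$ and $\psi(x)=ru\sin(q\beta)/\cos\beta$. It follows that
\[
 \omega^2=\frac{\omega_+^2\sin^2(q\beta)}{\omega_+^2\sin^2\beta+\cos^2\beta}.
\]
For $u>0$ this comes from substituting $u=\omega_+\|y\|$, and for $u\le0$ both sides are zero. The denominator is at most one, so
\[
 \sin^2(q\beta)-\omega^2=\frac{(1-\omega_+^2)\sin^2(q\beta)\cos^2\beta}{\omega_+^2\sin^2\beta+\cos^2\beta}\ \ge\ (1-\omega_+^2)\sin^2(q\beta)\cos^2\beta\ \ge\ (1-\omega_+^2)\,b^2 .
\]
This is~\eqref{eq:key}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}(a)}\label{sec:deterministic}

The pair $(\{\hat r_T\},\hat r_T)$ is admissible in $\R^1$. Apply Lemma~\ref{lem:extend} with $r=\hat r_{T-1},\dots,\hat r_0$ in turn. This produces an admissible pair $(Z,p)$ in $\R^n$, where $n=T+1$, with
\[
 \|p\|=R\qquad\text{and}\qquad p^{(n)}=\hat r_T .
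\]
For each $\xi\in\R^n$, select an active point $z(\xi)$ as follows. Take the least $j\ge1$ for which some active point has $z^{(>j)}=0$, and among those points take the lexicographically smallest.

For a matrix $V\in\R^{d\times n}$ with orthonormal columns $v_1,\dots,v_n$, consider the instance
\[
 f(x)=\frac12\|x\|^2-\psi(V^\top x)+\frac{R^2}{2},\qquad g(x)=x-Vz(V^\top x).
\]
We have $f(x)=f_Z(V^\top x)+\frac12\|x-VV^\top x\|^2$. By Lemma~\ref{lem:class} and $q\ge1$, this instance satisfies Assumptions A--C, with $\xo=Vp$ and $p_\star=0$.

We choose $V$ while the method runs. When the method produces $x_k$, for $0\le k\le T$, pick a unit vector $v_{k+1}$ orthogonal to $x_0,\dots,x_k$ and to $v_1,\dots,v_k$. This is possible because $d\ge2T+2$. Whichever later columns are chosen by this rule,
\[
 V^\top x_k=\big(\langle v_1,x_k\rangle,\dots,\langle v_k,x_k\rangle,0,\dots,0\big).
\]
By (H3) with $j=k+1$, the vector $z(V^\top x_k)$ vanishes after coordinate $k+1$. So $f(x_k)$ and $g(x_k)$ are determined by the columns chosen so far, and the answers given during the run agree with the final instance. The output satisfies
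\[
 \|x_T-\xo\|\ge\langle v_{n},Vp-x_T\rangle=p^{(n)}=\hat r_T .
\]
The bound on the objective gap follows from strong convexity. Since $p_\star=0$ for every $V$, knowing $p_\star$ does not help the method. \qed

\subsection{Proof of Corollary~\ref{cor:complexity}}

When $L_0=0$, we have $r_T=\hat r_T=R\cos^T\theta$. All claims then follow directly from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a).

Now let $\ell>0$. Set $\lambda=\log\sec\theta$ and $\Phi(r)=\ell^2/r^2+\lambda^{-1}\log(1/r)$. The expression in parentheses in~\eqref{eq:additive} is $\Phi(\epsilon)-\Phi(R)$. On $[0,\pi/4]$ we have $v\le\tan v\le4v/\pi$, and so
\begin{equation}\label{eq:trig}
 \frac{\theta^2}{2}\le\lambda\le\frac{2\theta^2}{\pi}=\frac{\pi}{2q^2},\qquad \frac{\tan\theta}{\lambda}\le\frac{16q}{\pi^2}\le2q .
\end{equation}
A step from $r$ to $r\cos\sigma$ increases $\Phi(r)$ by $X+Y$ and increases $q\ell/r$ by $E$, where
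\[
 X=\frac{\ell^2}{r^2}\tan^2\sigma,\qquad Y=\frac{\log\sec\sigma}{\lambda},\qquad E=\frac{q\ell}{r}(\sec\sigma-1).
\]

\noindent\emph{If $\sigma=\gamma(r)$, then $X+Y\ge1-6E$.} Let $\varphi=q\sigma$, so that $\ell/r=q\cot\varphi$ and $E\ge\frac12\varphi^2\cot\varphi$. If $\varphi\le\pi/4$, then
\[
 X\ge\varphi^2\cot^2\varphi\ge\cos^2\varphi\ge1-\varphi^2\ge1-2E .
\]
If $\varphi\ge\pi/4$, then~\eqref{eq:trig} gives
\[
 1-Y\le\frac{(\theta-\sigma)\tan\theta}{\lambda}\le\frac{16}{\pi^2}\Big(\frac\pi2-\varphi\Big)\le\frac{16}{\pi^2}\cot\varphi\le2\Big(\frac{16}{\pi^2}\Big)^2E\le6E .
\]

\noindent\emph{If $\sigma=\hat\gamma(r)$, then $X+Y\le1+2E$.} If $\sigma=\theta$, then $Y=1$ and $(\ell/r)\tan\theta\le1$. Hence $X\le(\ell/r)\tan\theta\le2q\lambda\ell/r\le2E$. Otherwise $X=1$ and $\ell/r\ge\cot\theta$. Then~\eqref{eq:trig} gives $1/\lambda\le2q\ell/r$, and so $Y\le2E$.

\medskip
Let $M$ be the first index with $r_M\le\epsilon$, and let $\hat M$ be the first index with $\hat r_{\hat M}\le\epsilon$. The two theorems give $\hat M\le N(\epsilon)\le M$. Summing the first estimate over $M-1$ steps and using $r_{M-1}>\epsilon$ yields
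\[
 M-1\le\Phi(\epsilon)-\Phi(R)+6q\ell/\epsilon .
\]
Summing the second over $\hat M$ steps and using $\epsilon/\sqrt2\le\hat r_{\hat M}\le\epsilon$ yields
\[
 \hat M\ge\Phi(\epsilon)-\Phi(R)-2\sqrt2\,q\ell/\epsilon .
\]
This proves~\eqref{eq:additive}.

Finally, let $\Lambda=\log(R/\epsilon)$ and $N_\star=\ell^2/\epsilon^2+\Lambda/\lambda$. By~\eqref{eq:trig} and the AM--GM inequality, $N_\star\ge\sqrt\Lambda\,q\ell/\epsilon$. Also $N_\star\ge\Lambda$ and $\ell^2/R^2\le e^{-2\Lambda}N_\star$. So~\eqref{eq:additive} implies~\eqref{eq:relative}. \qed

\appendix
\section{Deferred Proof of Theorem~\ref{thm:lower}(b)}\label{app:random}

For each small $\eta>0$, we construct instances with the slightly relaxed parameters
\begin{equation}\label{eq:relaxed}
 (1-\eta)\mu,\qquad \sqrt{1+\eta}\,L_0,\qquad (1+\eta)^2L_1,\qquad (1+\eta)R
\end{equation}
on which $\|x_T-\xo\|\ge(1-\eta)\hat r_T$ with probability at least $1-\eta$. This suffices, because we can apply the construction to slightly stricter parameters: $\hat r_T$ depends continuously on them, and $L_1>2\mu$ is an open condition.

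Take $\mu=1$ and $\eta<1/2$. Let $(Z,p)$, $n=T+1$, and $z(\cdot)$ be as in Section~\ref{sec:deterministic}, and let $C$ be the constant in (H3). All constants below are independent of $d$ and $V$.

\medskip
\noindent{\bf Step 1: Making the function quadratic near its minimizer.} If $L_0>0$, set $\tilde f=f_Z$. If $L_0=0$, let
\[
 P(x)=\frac{1-\eta}{2}\|x-p\|^2,\qquad H=f_Z-P .
\]
Then $H$ is convex and $H(x)\ge\frac\eta2\|x-p\|^2$. Convexity and Lemma~\ref{lem:class} give $f_Z(x)\le\sqrt{L_1f_Z(x)}\,\|x-p\|$. Hence $H\le A_1P$ with $A_1=4L_1$. Let $v_0=\eta\hat r_T^2/8$, and define a convex nondecreasing function $\chi$ on $[0,\infty)$ by
\[
 \chi(0)=0,\qquad \chi'(v)=\min\Big\{1,\ \max\Big\{0,\ 1+\frac{\eta}{A_1}\log\frac{v}{v_0}\Big\}\Big\}.
\]
Since $v\chi''(v)\le\eta/A_1$ almost everywhere, we have $v\chi'(v)\le\chi(v)+\eta v/A_1$.

Set $\tilde f=P+\chi(H)$. This function equals $P$ near $p$, and it differs from $f_Z$ by a constant where $\|x-p\|\ge\hat r_T/2$. Its subgradients have the form $\tilde g=(1-\chi'(H))\nabla P+\chi'(H)g$ with $g\in\partial f_Z(x)$. Using $\|\nabla P\|^2\le L_1P$, $\|g\|^2\le L_1(P+H)$, and convexity of the squared norm,
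\[
 \|\tilde g\|^2\le L_1\big(P+\chi'(H)H\big)\le L_1\big(P+\chi(H)+\eta P\big)\le(1+\eta)L_1\tilde f .
\]
For either value of $L_0$, the function $\tilde f$ is $(1-\eta)$-strongly convex and has minimum value $0$ at $p$. Its squared subgradient norms are at most $G(x)=L_0^2+(1+\eta)L_1\tilde f(x)$.

\medskip
\noindent{\bf Step 2: Tilting.} Choose $w\in\R^n$ with
\begin{equation}\label{eq:shift}
 w^{(j)}<-C\|w^{(>j)}\|\qquad\text{for }j=1,\dots,n .
\end{equation}
Such a vector can be built from its last coordinate backward, and can then be scaled to be arbitrarily small. Consider the tilted function $\tilde f-\langle w,\cdot\rangle$. At a point $x$, its subgradients have norm at most $\sqrt{G(x)}+\|w\|$, and its objective gap is at least $\tilde f(x)-\|w\|\|x-p\|$.

If $L_0>0$, let $U$ be empty. If $L_0=0$, let $U$ be an open ball about $p$ on which $\tilde f=P$. Outside $U$, we have $G(x)\ge c(1+\|x-p\|)$ for some $c>0$. So for small $w$ and all $x\notin U$,
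\[
 \big(\sqrt{G(x)}+\|w\|\big)^2\le(1+\eta)\big(G(x)-(1+\eta)L_1\|w\|\|x-p\|\big).
\]
This gives Assumption C outside $U$, with the constants in~\eqref{eq:relaxed}. On $U$, the tilted function is an isotropic quadratic whose center lies in $U$ for small $w$. Its squared gradient norm there is $2(1-\eta)$ times its objective gap, so Assumption C holds on $U$ as well.

Now translate, setting $F(\xi)=\tilde f(\xi+w)-\langle w,\xi\rangle$. By strong convexity, its minimizer $p'$ satisfies $\|p'-p\|\le3\|w\|$. We take $3\|w\|\le\eta\hat r_T/2$, so that $\|p'\|\le(1+\eta)R$. For a constant $c_0$,
\begin{equation}\label{eq:farform}
 F(\xi)=\frac12\|\xi\|^2-\psi(\xi+w)+c_0\qquad\text{whenever }\|\xi+w-p\|>\hat r_T/2 .
\end{equation}

\medskip
\noindent{\bf Step 3: Embedding and handling distant queries.} For $V\in\R^{d\times n}$ with orthonormal columns, let
\[
 F_V(x)=F(V^\top x)+\frac12\|x-VV^\top x\|^2 .
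\]
This function satisfies Assumptions A--C with the parameters~\eqref{eq:relaxed}. Also $|F_V(x)-\frac12\|x\|^2|\le A_2(1+\|x\|)$ for a constant $A_2$. Fix $\nu\in(1,q)$ and define
\[
 Q(x)=\frac\nu2\|x\|^2-A_3,\qquad f=\max\{F_V,Q\}.
\]
Since $\nu^2<L_1/2$, every $x$ of large enough norm has $\|\nabla Q(x)\|^2\le L_1(F_V(x)-\min F_V)$. Take $A_3$ so large that $Q\ge F_V$ only at such points, and not at $Vp'$. Then $f$ also satisfies Assumptions A--C with the parameters~\eqref{eq:relaxed}, and $\xo=Vp'$. Since $\nu>1$, there is a constant $B\ge3R$ with $Q(x)>F_V(x)$ whenever $\|x\|\ge B$.

The oracle returns $\nabla Q(x)$ if $Q(x)\ge F_V(x)$. Otherwise it returns $x-Vz(V^\top x+w)$ if~\eqref{eq:farform} applies at $\xi=V^\top x$, and the least-norm subgradient if not.

\medskip
\noindent{\bf Step 4: A random rotation.} Choose $0<\tau\le\eta\hat r_T/2$ so small that~\eqref{eq:shift} still holds after each coordinate of $w$ is changed by at most $\tau$. For $0\le k\le T$, call $x$ \emph{$k$-limited} if $\|x\|\ge B$ or if $|\langle v_i,x\rangle|\le\tau$ for all $i>k$.

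In the first case, the oracle's answer does not depend on $V$. In the second case, $V^\top x+w$ has a negative last coordinate, so~\eqref{eq:farform} applies. This vector also satisfies the hypothesis of (H3) with $j=k+1$. So the values of $\psi$ and $z(\cdot)$ at it do not change when $Z$ is replaced by $\{z\in Z:z^{(>k+1)}=0\}$. Thus the answer at a $k$-limited point is given by a truncated formula that involves only $x$ and $v_1,\dots,v_{k+1}$.

Draw $V$ uniformly at random, and consider an auxiliary run in which the query $x_k$ is always answered by this truncated formula. In that run, $x_k$ depends only on the seed and $v_1,\dots,v_k$. Given these, each $v_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension $d-k$. By Chebyshev's inequality and a union bound, every $x_k$ is $k$-limited with probability at least
\[
 1-\frac{n^2B^2}{\tau^2(d-n)},
\]
which exceeds $1-\eta$ for large $d$. On this event, the true and auxiliary runs coincide, by induction on $k$. The output is then $T$-limited, and so
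\[
 \|x_T-\xo\|\ \ge\ \min\big\{B-\|p'\|,\ \hat r_T-3\|w\|-\tau\big\}\ \ge\ (1-\eta)\hat r_T .
\]
Averaging over $V$ shows that some fixed $V$ gives this bound with probability at least $1-\eta$ over the seed. \qed

\end{document}
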